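# When Can Min Be Pushed into Recursion? A Trichotomy for Datalog with One Cost Argument and Presburger Built-ins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-mappability (PreM) allows a Datalog system to apply min or max inside a recursion, and the standard criteria for it require monotone rules. We determine what can be done without monotonicity. We consider positive programs with one integer cost argument per derived predicate. Their arithmetic terms are read-once and are built from a finite set Γ of Presburger-definable partial functions, which includes addition of database values and upper bounds by them. On databases where costs do not decrease within recursive cycles, every such Γ falls into exactly one of three cases. In the first, a single PreM constraint preserves the minima of all programs while keeping a bounded number of tuples per group. In the second, no constant bound suffices for some program, but every program is evaluated in polynomial time by keeping O(n²) tuples in each of its n groups. In the third, some linear program is NP-hard, and any group-by-group pruning for it must keep exponentially many tuples. It is decidable whether Γ falls into the third case.

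**Keywords:** Datalog, Aggregates, Pre-mappability, Presburger Arithmetic, Complexity Classification.

## 1 Introduction

Recursive queries that end with min or max are practical only if the aggregate can discard tuples during the recursion. Zaniolo et al. (2017) identified pre-mappability as the property that justifies this, and proved it for min when the rules are deflation-preserving, that is, monotone in their costs. They also showed that ordinary comparison goals can destroy the property, and they left open the determination of general classes of PreM constraints.

The failure of PreM for min does not end the matter. A less aggressive constraint might still be transferable, or the query might be intractable for every evaluation method. This paper tells these situations apart, for all built-ins definable in linear integer arithmetic and programs with one cost argument per predicate.

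We fix a finite set Γ of built-ins containing addition of a database value and an upper-bound goal, and consider all programs with read-once terms over Γ. When costs do not decrease within recursive cycles, the number of tuples that must be kept in each of n groups is, for the worst Γ-programs, one of the following:

1. bounded, in which case a PreM constraint achieves a bound;
2. unbounded but O(n²);
3. at least exponential, in which case some program is NP-hard.

The second case contains non-monotone and nonlinear programs, and it is handled by keeping the K least costs in each residue class of a fixed modulus. Thus, unless P = NP, *all programs over Γ are tractable exactly when they can all be evaluated by pushing one of two explicit kinds of constraint into the recursion*. This condition on Γ is decidable.

Section 2 gives examples and Section 3 the definitions. Section 4 presents three conditions under which constraints can be transferred, and Section 5 three patterns that prevent it. Section 6 proves that nothing lies in between and states the trichotomy. Sections 7 and 8 contain related work and the conclusion.

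## 2 Extrema Constraints and Non-Monotone Goals

**Example 1 (Earliest arrival with closed time slots).** An arc takes time D ≥ 0 and is closed at instant B. Waiting is not allowed.

```
(r1) at(a, 0).
(r2) at(Y, Ty)   ← at(X, Tx), arc(X, Y, D, B), Tx ≠ B, Ty = Tx + D.
(r3) first(Y, T) ← at(Y, T), is_min((Y), (T)).
```

Here min is not PreM. If a node is reached at times 3 and 5, and its only outgoing arc is closed at time 3, then discarding 5 loses the answer. However, each arc eliminates only one arrival time, so a small reserve of later times should suffice.

**Example 2 (Waiting for a gate to open).**

```
(r4) at(Y, Ty) ← at(X, Tx), gate(X, Y, D, O), Ty = max(Tx, O) + D.
```

Rule r4 is deflation-preserving, so min is PreM to it. Yet r4 can merge an arbitrarily large reserve into one time, which r2 can then eliminate. Together the rules express `Tx > O`, and with a deadline they express Subset Sum. Tractability therefore depends on how built-ins interact, and we must classify sets of them.

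We treat min throughout. Negating all costs gives the results for max, with lower bounds in place of upper bounds.

## 3 Fixpoint and Pruning

*Definable* means definable in Presburger arithmetic over ℤ. Numbers are written in binary, and a comparison involving an undefined value is false.

**Definition 1 (Built-ins).** A *built-in* is a definable partial integer function $f(x_1,\dots,x_k;\bar z)$, with *cost positions* $x_i$ and *data positions* $\bar z$. A comparison is a built-in that returns its first argument when it holds and is undefined otherwise. Throughout, Γ is a finite set of built-ins that contains the *shift* $x+z$, the *bound* $x\le z$, and the *reset* $f(x;z)=z$. Data values may be negative.

**Definition 2 (Γ-programs).** A *term* is a variable, a constant, or a built-in of Γ applied to terms in its cost positions and to data variables or constants in its data positions. Terms are *read-once*: no cost variable occurs twice in one term. A *Γ-program* is a finite set of rules

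$$p(\bar X,Y)\leftarrow B,\ q_1(\bar X_1,C_1),\dots,q_k(\bar X_k,C_k),\ s_1,\dots,s_j,\ Y=t.$$

The $C_i$ are distinct cost variables that otherwise occur only in the terms $s_1,\dots,s_j,t$, and $Y$ occurs only where shown. The remaining variables are data variables, bound by the conjunction $B$ of database atoms. A goal $s_i$ succeeds when its term is defined. The program is *linear* if $k\le1$ in every rule.

A term that uses a cost variable twice can be added to Γ as a new built-in. Hence every program of this shape whose interpreted goals are Presburger formulas determining $Y$ is a Γ-program for some Γ.

Fix a program and a database. Instantiating the data variables so that $B$ holds gives polynomially many *ground rules*. A *group* is a derived predicate with values for its non-cost arguments, and $n$ is the number of groups occurring in ground rules. An interpretation assigns a set of costs to each group. We write $T$ for the immediate consequence operator and $\mathit{lfp}(T)$ for its least fixpoint.

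Draw an edge from each body group of a ground rule to its head group. The database is *ascending* if, whenever a ground rule fires on atoms of $\mathit{lfp}(T)$, the head cost is at least each body cost that belongs to the head's strongly connected component. This holds for shortest paths with nonnegative lengths. It also holds whenever the graph is acyclic, in which case we call the database *acyclic*.

**Definition 3 (Constraints and width).** A *constraint* γ selects a subset of each finite set of integers, and is applied to each group separately. Its *width* is $\sup_A|\gamma(A)|$. It is *PreM* if $\gamma(T(I))=\gamma(T(\gamma(I)))$ for all databases and finite interpretations $I$. The *pruned iteration* is

$$I_0=\emptyset,\qquad I_{j+1}=\gamma(I_j\cup T(I_j)).$$

The constraint is *exact* on a database if this iteration becomes stationary with the same nonempty groups and the same minima as $\mathit{lfp}(T)$. The *width of a program* is the least width $w(n)$ of a constraint that is exact on all ascending databases with at most $n$ groups.

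Thus a constraint may depend on the program and on $n$ but, like `is_min`, it sees only the costs of one group.

Let $\mathcal F$ be the set of partial maps on ℤ obtained from a built-in of Γ by fixing all arguments except one cost argument. We use the following notions.

- A *chain* is a composition of members of $\mathcal F$.
- A *test* is a set formed from domains of chains by finite unions and intersections.
- A *step* is a chain restricted to a test. It is *conjunctive* if no union is used.

The *size* of a test or step is the number of occurrences of members of $\mathcal F$ in it.

Fixing all body costs but one in a ground rule yields either the empty map or a conjunctive step, whose size is bounded in terms of the program. Conversely, the steps of size at most ℓ come in finitely many shapes with integer parameters. They therefore form a definable family, and one linear Γ-program $P_\ell$ executes them all, using several rules for unions. A database for $P_\ell$ is an arbitrary directed graph, with initial costs at its nodes and such steps on its arcs.

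We use these standard facts (Presburger 1929; Ginsburg and Spanier 1966).

- Truth of Presburger sentences is decidable.
- Definable sets are Boolean combinations of linear inequalities and congruences.
- Definable subsets of $\mathbb N^k$ are finite unions of sets $v_0+\mathbb Nv_1+\dots+\mathbb Nv_r$ with $v_i\in\mathbb N^k$.
- The domain of a definable function splits into finitely many definable sets on which the function is affine.

In particular, suppose a fixed definable relation has a witness tuple for every $N\geq 1$. The first witness, ordered by maximum norm and then lexicographically, is a definable function of $N$. It thus has magnitude $O(N)$ and is computable in time polynomial in $\log N$.

## 4 Transferring Constraints into Recursion

We say that Γ *respects* $m\ge1$ if $x\equiv y$ implies $f(x)\equiv f(y)$ modulo $m$, for all $f\in\mathcal F$ and $x,y\in\operatorname{dom}f$. Congruences are modulo $m$ unless stated otherwise.

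**Definition 4 (Transfer conditions).**

1. Γ is *ordered* if there is an additive submonoid $S\ne\{0\}$ of ℕ such that $f(x)-f(x-\delta)$ is defined and lies in $S$, for all $f\in\mathcal F$, $x\in\operatorname{dom}f$ and $\delta\in S$.

2. Γ is *gap-preserving* modulo $m$ if it respects $m$ and there is $c\geq 0$ with the following property. For $f\in\mathcal F$, $y\in\operatorname{dom}f$, $a\equiv y$ and $y-a>c$, either $f(y)-f(a)\ge y-a-c$ or $f(y)=f(a)$.

3. Γ is *piecewise gap-preserving* modulo $m$ if it respects $m$ and there is $c$ such that, for each $f\in\mathcal F$, ℤ splits into at most $c$ intervals with the following property. Let $a\equiv a'$ lie in one interval with $a'-a>c$, and let $Y=\{y\in\operatorname{dom}f: y\ge a',\ y\equiv a\}$. Then either $f(y)-f(a)\ge a'-a-c$ for all $y\in Y$, or $f(y)=f(a)$ for all $y\in Y$.

For $S=\mathbb N$, the first condition is deflation preservation. The goal $x\ne z$ satisfies the third, with the intervals $(-\infty,z)$, $\{z\}$ and $(z,\infty)$.

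We use two kinds of constraint.

- $\gamma_S$ keeps the minimal costs in the partial order given by $x\preceq y$ when $y-x\in S$. Costs congruent modulo $\min(S\setminus\{0\})$ are comparable, so this number bounds the width.
- $\gamma_{m,K}$ keeps the $K$ least costs in each residue class modulo $m$.

The second constraint need not be PreM, since a rule can use up part of the reserve. We measure this loss as follows.

**Definition 5 (Ladders).** Let $r\ge1$. In the gap-preserving case, a *ladder of order $r$ under $x$* is a single integer $a\equiv x$ with $x-a\ge r$. In the piecewise case, it is a sequence $a_1<\dots<a_r$ of integers congruent to $x$, with $a_{i+1}-a_i\ge r$ for $1\le i\le r$, where $a_{r+1}=x$. Its elements are its *rungs*. Put

$$[A]_r=A\cup\{x: A\text{ contains a ladder of order }r\text{ under }x\}.$$

In the ordered case, put $[A]_r=A+S$ for every $r$. These operators act on interpretations group by group.

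The set $[A]_r$ grows with $A$, shrinks as $r$ grows, has the same minimum as $A$, and is empty if $A$ is. A ladder under $x$ is also a ladder under every larger integer congruent to $x$. In particular, a ladder under one of its rungs is a ladder under $x$, and so

$$[[A]_r]_r=[A]_r. \tag{1}$$

For finite $A$ we also have

$$A\subseteq[\gamma(A)]_r, \tag{2}$$

where $\gamma=\gamma_S$ in the ordered case and $\gamma=\gamma_{m,r^2}$ otherwise. In the latter case a discarded cost has $r^2$ retained costs below it in its class, and every $r$-th of these, starting with the least, supplies a rung.

**Proposition 1.** *Let Γ satisfy a transfer condition. For every conjunctive step $G$ there is $c$, depending only on Γ and the size of $G$, such that*

$$G([A]_{r+c})\subseteq[G(A)]_r\quad\text{for all }A\text{ and }r\geq 1. \tag{3}$$

*For every Γ-program there is $c$ such that $T([I]_{r+c})\subseteq[T(I)]_r$ for all databases, all $I$ and all $r\geq 1$.*

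*Proof.* In the ordered case, (3) is immediate for chains, and domains of chains are closed under subtracting elements of $S$. This gives (3) for steps.

In the other cases, first take $G=f\in\mathcal F$ and $c$ as in Definition 4. Let $x\in\operatorname{dom}f$ have a ladder of order $r+c$ in $A$. In the gap-preserving case, the image of its rung either equals $f(x)$ or is a ladder of order $r$ under $f(x)$.

In the piecewise case, call a rung $a_i$ *inner* if it lies in the same interval as $a_{i+1}$. At least $r$ rungs are inner. Apply Definition 4 to each such pair $(a_i,a_{i+1})$, noting that $x\in Y$. If the second alternative ever holds, then $f(x)\in f(A)$. Otherwise $f$ is defined at every inner rung $a_i$, and $f(y)-f(a_i)\ge r$ whenever $y$ is $x$ or a later inner rung. Since Γ respects $m$, the images contain a ladder of order $r$ under $f(x)$.

Inclusion (3) passes to compositions by adding the constants. Now let $h$ be a chain with constant $c'-1$. We claim that

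$$[A]_{r+c'}\cap\operatorname{dom}h\subseteq[A\cap\operatorname{dom}h]_r.$$

Take a ladder of order $r+c'$ under $x\in\operatorname{dom}h$, and let $B$ be its set of rungs outside $\operatorname{dom}h$. If $B$ contained a ladder of order $c'$ under $x$, then $h(x)\in[h(B)]_1=\emptyset$. So $B$ is empty in the gap-preserving case, and $|B|<c'$ in the piecewise case. The other rungs contain a ladder of order $r$, proving the claim. This gives (3) for all conjunctive steps.

Finally, let a ground rule compute the partial function $F$ of its body costs, and put $B_i=[A_i]_{r+c}$. By (3),

$$F(A_1,\dots,A_{i-1},B_i,\dots,B_k)\subseteq[F(A_1,\dots,A_i,B_{i+1},\dots,B_k)]_r.$$

Combining these inclusions by (1), and taking the union over ground rules, proves the last statement. ∎

The loss $c$ is incurred at each rule application, and derivations can be arbitrarily deep. The next proof shows that, on an ascending database, it need be charged only once for each group and residue class.

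**Theorem 1.** *Let $P$ be a Γ-program.*

1. *If Γ is ordered by $S$, then $\gamma_S$ is PreM to $P$ and exact on all ascending databases.*
2. *If Γ is gap-preserving or piecewise gap-preserving modulo $m$, then $\gamma_{m,K}$ with $K=(cmn+1)^2$ is exact on all ascending databases with at most $n$ groups. Here $c$ is the constant of Proposition 1.*

*In both cases the pruned iteration takes polynomial time on ascending databases. On an arbitrary database, $h$ rounds with $\gamma_S$, respectively with $K=(ch+1)^2$, give the minima of $T^{\uparrow h}(\emptyset)$ in time polynomial in $h$ and the database size.*

*Proof.* **PreM.** In the ordered case, (2) and Proposition 1 give

$$T(\gamma_S(I))\subseteq T(I)\subseteq T(\gamma_S(I))+S.$$

Hence $T(I)$ and $T(\gamma_S(I))$ have the same ⪯-minimal elements.

**Termination.** Let $w$ be the width of the constraint, and call an atom *new* in round $j$ if it lies in $I_j\setminus I_{j-1}$. For both constraints, a discarded atom is never accepted later, and a retained atom is displaced only when a cheaper new atom enters its group. Consequently, for $j\geq 1$, an atom new in round $j+1$ is derived using an atom new in round $j$.

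Order the strongly connected components topologically. Suppose that the components before $C$ receive no new atoms after round $j_0$. For $j>j_0$, each atom of $C$ new in round $j+1$ then uses an atom of $C$ new in round $j$, and costs at least as much. So the cheapest new atom of $C$ in round $j$ is never displaced. Moreover, once such a round brings nothing new to $C$, no later round does. Thus $C$ receives no new atoms after round $j_0+w|C|$, and the iteration is stationary after $wn$ rounds.

Each round examines polynomially many rule instances. Definable functions grow at most linearly, so a round adds only a constant number of bits to the largest number in use. The total time is therefore polynomial.

**Exactness.** Let $I\subseteq\mathit{lfp}(T)$ be the final interpretation. It suffices to prove $\mathit{lfp}(T)\subseteq[I]_1$. In the ordered case, $T(I+S)\subseteq T(I)+S\subseteq I+S$, which proves this.

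In the other cases put $R=cmn+1$, so that $T(I)\subseteq[I]_R$ by (2). Fix $j$, and list the finite set $T^{\uparrow j}(\emptyset)\setminus I$ by component, then by cost, then by the round in which the unpruned iteration first derives the atom. Because the database is ascending, each body atom in the first derivation of a listed atom is either in $I$ or earlier in the list.

A *cell* is a group together with a residue class modulo $m$. We show by induction along the list that $\alpha\in[I]_{R-ci}$, where $i\le mn$ counts the cells met up to and including the atom α.

If an earlier listed atom lies in the cell of α, then that atom is cheaper and is not in $I$. By induction it has a ladder in $I$ of order at least $R-ci$, which also serves α. Otherwise all the body atoms of α lie in $[I]_{R-c(i-1)}$. Proposition 1 and (1) then give

$$\alpha\in[T(I)]_{R-ci}\subseteq[I]_{R-ci}.$$

Since $R-ci\ge1$ and $j$ was arbitrary, exactness follows.

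**Arbitrary databases.** Put $R=ch+1$. Proposition 1, (1) and (2) give $I_j\subseteq T^{\uparrow j}(\emptyset)\subseteq[I_j]_{R-cj}$ by induction on $j\le h$. The cost of each round is bounded as above. ∎

## 5 Limits of Constraint Transfer

We first show that, among the transfer conditions, only the ordered one gives bounded width.

**Proposition 2.** *If Γ is not ordered, then for all $x'<x$ some chain is defined at $x$ and undefined at $x'$. Hence, for every $B$, some test contains $0$ and none of $-1,\dots,-B$.*

*Proof.* Let $S$ consist of those $\delta\in\mathbb N$ for which the domain of every chain is closed under subtracting δ. This is a submonoid. Take $\delta\in S$, $f\in\mathcal F$ and $x\in\operatorname{dom}f$. Following $f$ by the bound $\le f(x)$ shows that $\delta'=f(x)-f(x-\delta)$ is defined and nonnegative.

For a chain $h$ and $y\in\operatorname{dom}h$, the chain $u\mapsto h(f(u)-f(x)+y)$ is defined at $x$, and hence at $x-\delta$. Thus $y-\delta'\in\operatorname{dom}h$, and $\delta'\in S$. Since Γ is not ordered, $S=\{0\}$. Shifts now give the first statement, and intersections give the second. ∎

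**Theorem 2.** *If Γ satisfies a transfer condition but is not ordered, then $P_3$ has unbounded width.*

*Proof.* Let $H$ be a composition of conjunctive steps, and let $x\in\operatorname{dom}H$. Then

$$H(y)\le H(x)\quad\text{for all but finitely many }y<x\text{ with }y\equiv x. \tag{4}$$

Otherwise the exceptions would contain ladders of every order under $x$. Applying (3) to $H$ followed by the bound $\le H(x)$ would give $H(x)\in[\emptyset]_1$.

For each $k$, we construct $a_1>\dots>a_k$ in $m\mathbb Z$ and compositions $H_1,\dots,H_k$ of conjunctive steps of size at most 3 such that:

- $H_i$ is defined at $a_i$ and at no other $a_j$;
- $H_i(y)<H_i(a_i)$ for all but finitely many $y\in m\mathbb Z\cap\operatorname{dom}H_i$.

Each $H_i$ is initially the bound $\le a_i$. To extend the construction, choose $a_{k+1}<a_k$ in $m\mathbb Z$ outside all the finitely many exceptions. For each $i\le k$ with $a_{k+1}\in\operatorname{dom}H_i$, put $x'=H_i(a_{k+1})$ and $x=H_i(a_i)$, so that $x'<x$.

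Take a chain from Proposition 2. Let $h$ be its longest initial part, possibly empty, with $h(x')<h(x)$, and let $f$ be the next map. Then $f(h(x'))\le f(h(x))$ is false: strict inequality contradicts maximality, and equality would make the whole chain defined at $x'$. Append to $H_i$ the maps of $h$, followed by the identity restricted to $\{y:f(y)\le f(h(x))\}$. The result accepts $a_i$ and rejects $a_{k+1}$. The second property is preserved by (4), applied to $h\circ H_i$ at $a_{k+1}$.

Now take $k$ databases, the $i$-th consisting of a path that executes $H_i$ from a node with initial costs $a_1,\dots,a_k$. In every round this node holds $\gamma(\{a_1,\dots,a_k\})$. A constraint that is exact on all $k$ databases must therefore keep all $k$ costs. ∎

Exponential width arises when exponentially many costs can be eliminated in few steps. We write $v_p$ for the $p$-adic valuation, with $v_p(0)=\infty$. Given a rational $\varepsilon\in(0,1)$, a step $G$ *$g$-shrinks* a negative multiple $x$ of $g$ if $G(x)$ is either undefined or a negative multiple of $g$ with $|G(x)|\le(1-\varepsilon)|x|$.

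**Definition 6 (Hard patterns).** Γ has a *hard pattern* if one of the following holds for some fixed ε and positive integers $\ell,g,m$. All steps mentioned have size at most ℓ and map 0 to 0.

- *Contraction.* For every $N$, one step $g$-shrinks all of $-g,-2g,\dots,-Ng$.
- *Plateau.* For every $N$, some step maps all of $-g,\dots,-Ng$ to the same negative multiple of $m$. In addition, every negative multiple of $m$ is $m$-shrunk by some step.
- *Division.* There are a prime $p$ and a rational λ with $v_p(\lambda)<0$ such that, for every $N$, some step behaves as follows for $|j|\le N$: it maps $jg$ to $\lambda jg$ if $v_p(\lambda j)\ge0$, and is undefined at $jg$ otherwise.

**Theorem 3.** *If Γ has a hard pattern, then $P_\ell$ has width at least $2^{\Omega(n)}$. Moreover, it is NP-hard to decide whether a given group of $P_\ell$ is nonempty. Both statements hold already for acyclic databases.*

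*Proof.* Given $N\geq 2$, we construct in polynomial time an integer $d\ge1$ and an *isolator*: a sequence of $O(\log N)$ steps whose composition is defined at 0 and undefined at $-d,\dots,-Nd$. The parameters of the steps are witnesses of fixed definable relations, and can be computed as in Section 3.

For a contraction, take $d=g$ and repeat the step for $N$. Each application reduces the magnitude of a surviving value by the factor $1-\varepsilon$, so none survives $O(\log N)$ applications.

For a plateau, take $d=g$ and first merge $-g,\dots,-Ng$ into one value, of magnitude $O(N)$. Then repeatedly apply a step that shrinks the current value, until it is eliminated.

For a division, write $\lambda=a/(p^eb)$ with $e,b\ge1$ and $p\nmid ab$. Let $r$ be least with $2^r>N$, put $d=gb^r$, and apply $r$ times the step for the range $N(|a|b)^r$. By induction on $i\le r$, the value $-sd$ survives $i$ applications exactly when $p^{ei}\mid s$, and it then becomes $-ga^ib^{r-i}s/p^{ei}$. Among $0\le s\le N$, only $s=0$ survives.

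Now take an instance of Subset Sum with positive weights $u_i$ and target $N$; this problem is NP-hard (Karp 1972). Start with cost $-Nd$, and at stage $i$ offer shifts by 0 and by $u_id$. Then apply the bound $\le0$ and the isolator. The last group is nonempty exactly when some subset has sum $N$.

For the width, use the weights $1,2,\dots,2^{k-1}$ and $N=2^k-1$. The node $v$ after the last stage has the costs $0,-d,\dots,-Nd$. For each $s\le N$, continue from $v$ with the shift by $sd$, the bound $\le 0$ and the isolator. This database has $O(k)$ groups, and only the cost $-sd$ at $v$ leads to its last group.

The graph is layered, so the pruned iteration assigns a set to $v$ once and never changes it. That set does not depend on $s$. Exactness forces it to contain all $2^k$ costs. ∎

## 6 Completeness of the Transfer Conditions

We now show that the absence of hard patterns forces a transfer condition. **In Propositions 3–7, Γ has no hard pattern.**

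A family of subsets of ℤ is *testable* if, for some fixed ℓ, each member agrees on each finite interval with some test of size at most ℓ. Adding translates preserves testability. An integer $q\ge1$ is testable if $\{q\mathbb Z\}$ is. Testable integers are closed under least common multiples, by intersections, and under divisors, by unions of translates.

A family has *period* $M$ if there is $k$ such that, for each member, ℤ splits into at most $k$ intervals on each of which membership depends only on the residue modulo $M$. An integer $q$ is *good* for the family if there is $b$ such that, for every member $A$ and every $x\in A$, at most $b$ of $x-q,x-2q,\dots$ lie outside $A$. Multiples of good integers are good.

**Proposition 3.** *If a testable family has period $M$, then some divisor of $M$ is testable and good for the family.*

*Proof.* First, $M$ is good. Otherwise, since there are at most $k$ intervals, for every $N$ some member $A$ misses $N$ consecutive points of a class modulo $M$ below a point of $A$ in that class. Let $t$ be the first point of $A$ in the class after them. Restricting the identity to a test that agrees with $A-t$ on $[-NM,0]$ gives a contraction with $g=M$. So $M$ is good, say with bound $b_0$.

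Call a union $R$ of classes modulo $M$ *persistent* if translates of members of the family agree with $R$ on arbitrarily long intervals. The persistent sets are finite in number and closed under translation. They are testable, because translation by a multiple of $M$ moves a long interval of agreement over any given finite interval.

Let $H$ be the intersection of the persistent sets that contain 0, or ℤ if there are none. Then $j\in H$ exactly when $R+j\subseteq R$ for every persistent $R$. By periodicity this inclusion is an equality. Hence $H$ is a subgroup containing $M\mathbb Z$, so $H=q\mathbb Z$ for a testable $q\mid M$.

Choose $N_0\ge(b_0+1)M$ so large that no member agrees with a non-persistent $R$ on an interval of $N_0$ points. Let $x\in A$, and consider the parts below $x$ of the intervals for $A$. On a part with at least $N_0$ points, $A$ agrees with a persistent $R$. Since $M$ is good, $R$ contains $x$, and therefore contains $x+q\mathbb Z$. Thus at most $kN_0$ of the points $x-q,x-2q,\dots$ lie outside $A$. ∎

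By the facts in Section 3, there are integers $k,M$ and a finite set $\Lambda\subset\mathbb Q$ with the following property. For each $f\in\mathcal F$, ℤ splits into at most $k$ intervals such that on each *piece*, meaning the intersection of one interval with one class modulo $M$, the map $f$ is either nowhere defined or affine with slope in Λ.

We may assume that every slope in Λ occurs on arbitrarily long pieces. Indeed, any other slope occurs only in intervals of bounded length. These can be cut into singletons and given slope 1, which the shifts exhibit on infinite pieces. After replacing $M$ by a multiple, we may also assume $M\Lambda\subseteq\mathbb Z$.

From now on, $m$ is the largest testable divisor of $M$. Every testable divisor of $M$ divides $m$.

**Proposition 4.** *Γ respects $m$, and there is $b$ such that, for all $f\in\mathcal F$ and $x\in\operatorname{dom}f$,*

$$f(y)\le f(x)\quad\text{for all but at most }b\text{ of the }y<x\text{ with }y\equiv x. \tag{5}$$

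*Proof.* The sets $\{x:f(x)\le u\}$ form a testable family with period $M$. By Proposition 3 some divisor of $m$ is good for it, which gives (5).

Let Π be the set of primes with $v_p(m)<v_p(M)$. We claim that $v_p(\lambda)\ge0$ for all $p\notin\Pi$ and $\lambda\in\Lambda$. For such a prime, $p^{v_p(M)}$ divides $m$ and is testable. For each $N$, a long piece of slope λ gives a chain $x\mapsto f(t+x)-f(t)$ that sends $jM$ to $\lambda jM$ for $|j|\le N$. If $v_p(\lambda)<0$, testing the result for divisibility by $p^{v_p(M)}$ gives the division pattern with $g=M$. This proves the claim.

Put $L=M\prod_{p\in\Pi}p^{v_p(m)}$. For every $\lambda\in\Lambda$, we have $m\mid\lambda L$. At primes outside Π this follows from the claim, and at primes in Π it follows from $\lambda M\in\mathbb Z$. Hence the sets

$$A_{f,r}=\{x\in\operatorname{dom}f:f(x)\equiv r\}$$

form a family with period $L$. This family is testable because $m$ is.

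Proposition 3 gives a testable good $q\mid L$. For $p\notin\Pi$, we have $v_p(q)\le v_p(L)=v_p(m)$. For $p\in\Pi$, the power $p^{v_p(m)+1}$ divides $M$ but not $m$, so it is not testable and cannot divide $q$. Thus $q\mid m$, and $m$ is good for the family.

If $x\equiv y$ lie in $\operatorname{dom}f$, then both $A_{f,f(x)}$ and $A_{f,f(y)}$ contain all sufficiently negative integers congruent to $x$. These sets therefore intersect, and $f(x)\equiv f(y)$. ∎

Put $D=(b+1)M$. We repeatedly use (5) in the following form: among any $b+1$ integers below $x$ and congruent to it, one has an image that is defined and at most $f(x)$. In particular, no slope in Λ is negative.

**Proposition 5.** *If Γ is not ordered, then every slope in Λ is 0 or at least 1.*

*Proof.* Suppose $0<\lambda<1$. Given $N$, choose $f$, a piece $Q$ of slope λ, and $t\in Q$ such that the interval of $Q$ contains $[t-N-D,t+D]$. Let φ be the affine function that agrees with $f$ on $Q$. Take $y\equiv t$ in $[t-N,t]$.

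Let $u$ be the point of $Q$ in $(y+bM,y+D]$. By (5) at $u$, one of $y,y+M,\dots,y+bM$ has image at most $f(u)$. These points lie in one piece, which is therefore defined and has nonnegative slope. So $f(y)\le\varphi(y)+D$. Applying (5) at $y$ to the $b+1$ points of $Q$ in $[y-D,y)$ gives $f(y)\ge\varphi(y)-D$. Hence

$$|f(t)-f(t-\delta)-\lambda\delta|\le D\qquad(\delta\in m\mathbb N,\ \delta\le N).$$

For δ above a constant $B$ independent of $N$, the difference $f(t)-f(t-\delta)$ is thus a positive multiple of $m$ and at most $(1+\lambda)\delta/2$. Restrict $x\mapsto f(t+x)-f(t)$ to the test of Proposition 2 for $B$. These steps form a contraction with $g=m$, which is excluded. ∎

The next two propositions give the two halves of the plateau pattern.

**Proposition 6.** *Suppose Γ is neither ordered nor piecewise gap-preserving modulo $m$. Then there is $g$ such that, for every $N$, some step of bounded size fixes 0 and maps $-g,\dots,-Ng$ to one negative multiple of $m$.*

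*Proof.* Let $c\ge\max(k,D)$, and use the intervals fixed above. Some $f,a,a'$ violate both alternatives in Definition 4(3), so in particular $Y\neq\emptyset$. Let $Q$ be the piece of $a$. For $y\in Y$, apply (5) to the $b+1$ points of $Q$ in $[a'-D,a')$. This shows that $f$ is defined on $Q$, with some slope λ, and that

$$f(y)\ge f(a)+\lambda(a'-a-D).$$

If $\lambda\ge1$, the first alternative holds. So $\lambda=0$ by Proposition 5. Put $v=f(a)$. Since the second alternative fails, there is a least $t\in Y$ with $f(t)>v$.

Consider the integers $z\equiv t$ in $[a+D,t)$. Whenever $f(z)$ is defined it is at least $v$, by (5) applied to $a,a+M,\dots,a+bM$. We count the $z$ for which $f(z)=v$ is false.

- If $z\ge a'$, then $f(z)$ is undefined by the choice of $t$. By (5) at $t$, there are at most $b$ such points.
- Let $u$ be the last point of $Q$ below $a'$. By (5) at $u$, there are at most $b$ such points below $u$.
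- Fewer than $M$ points lie between $u$ and $a'$.

So there are at most $2b+M$ exceptions, in a range of length greater than $c-D$.

For each $c$, list the distances from $t$ of these exceptions in increasing order. Pass to a sequence $c\to\infty$ along which the lists have equal length and each entry is constant or tends to infinity. Let $g$ be a positive multiple of $m$ above all the constant entries. For each $N$ and sufficiently large $c$ in the sequence, $f(t-jg)=v$ for $1\le j\le N$. Since Γ respects $m$, the step $x\mapsto f(t+x)-f(t)$ is as required. ∎

**Proposition 7.** *Suppose Γ is neither ordered nor gap-preserving modulo $m$. Then, for some fixed ε, every negative multiple of $m$ is $m$-shrunk by a step of bounded size that fixes 0.*

*Proof.* Let $U$ be the set of $\delta\in m\mathbb N$ such that $f(x-\delta)\le f(x)$ for all $f\in\mathcal F$ and $x\in\operatorname{dom}f$. If $\delta\in m\mathbb N\setminus U$, a suitable map $y\mapsto f(x+y)-f(x)$ followed by the bound $\le0$ is undefined at $-\delta$. So we may assume that $U$ contains some $\delta_0>0$.

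Then $U$ contains every multiple δ of $m$ with $\delta\ge B:=b\delta_0+1$. Indeed, by (5), one of the points $x-\delta+i\delta_0$ with $0\le i\le b$ has image at most $f(x)$. Descending from it in steps of $\delta_0$ gives $f(x-\delta)\le f(x)$.

Let $Z\subseteq\mathbb N^2$ be the definable set of pairs $(\Delta,\Delta')$ such that $\Delta\ge B$ is a multiple of $m$ and $\Delta'=f(x)-f(x-\Delta)>0$ for some $f$ and $x$. Since Γ is not gap-preserving, $\Delta-\Delta'$ is unbounded on $Z$. Hence $Z$ contains a ray $(\Delta_0,\Delta_0')+\mathbb N(u,u')$ with $u>u'\ge0$.

For a large multiple δ of $m$, choose a point of this ray for which $e=\Delta-\delta$ satisfies $B\le e<B+u$, and take the corresponding $f$ and $x$. Both $e$ and $\delta-e$ lie in $U$, so

$$f(x-\Delta)\le f(x-\delta)\le f(x-e)\le f(x).$$

The two ends differ. Therefore $f(x-\Delta)<f(x-e)$ or $f(x-\delta)<f(x)$. In either case, two points at distance δ have images whose difference is a positive multiple of $m$ and at most

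$$\Delta'\le(u'/u)\,\delta+O(1).$$

After shifting, this step $m$-shrinks $-\delta$, with ε independent of δ. Proposition 2 handles the finitely many remaining values of δ. ∎

**Theorem 4 (Trichotomy).** *For every Γ as in Definition 1, exactly one of the following holds.*

1. *Every Γ-program has bounded width. In this case Γ is ordered, and one constraint $\gamma_S$ is PreM to all Γ-programs and exact on all ascending databases.*
2. *Some linear Γ-program has unbounded width, and every Γ-program has width $O(n^2)$. This bound is attained by $\gamma_{m,K}$, with $m$ depending only on Γ.*
3. *Some linear Γ-program has width at least $2^{\Omega(n)}$, and deciding whether a given group of it is nonempty is NP-hard on acyclic databases.*

*In cases 1 and 2, the minima of every Γ-program are computable in polynomial time on ascending databases. Given formulas defining Γ, it is decidable whether case 3 holds.*

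*Proof.* If Γ has a hard pattern, Theorem 3 gives case 3. Otherwise Γ satisfies a transfer condition, since the failure of all three would give a plateau by Propositions 6 and 7. If Γ is ordered, Theorem 1 gives case 1. If it is not, Theorems 1 and 2 give case 2. The width bounds make the cases exclusive, and the running time is given by Theorem 1.

Every submonoid of ℕ is finitely generated. So each transfer condition becomes a Presburger sentence once generators of $S$, or the constants $m$ and $c$, are fixed. Each hard pattern likewise becomes a sentence once $\ell,\varepsilon,g,m,p,\lambda$ are fixed. Enumerate all these sentences and decide them in turn. We have shown that one is true, and that a transfer condition and a hard pattern cannot both hold. The first true sentence therefore gives the answer. ∎

**Example 3 (Some sets of built-ins).** Each row lists the built-ins added to shift, bound and reset.

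| Built-ins | Case | Reason |
|---|---|---|
| $x_1+x_2$, min, max, $\lfloor x/2\rfloor$, $\lfloor 3x/2\rfloor$ | 1 | $S=\mathbb N$ |
| $x_1+x_2$, parity test | 1 | $S=2\mathbb N$ |
| $x_1+x_2$, min, $\lfloor 3x/2\rfloor$, $x_1\ne x_2$ | 2 | piecewise gap-preserving, $m=1$ |
| $x_1+x_2$, parity test, $x_1\ne x_2$ | 2 | piecewise gap-preserving, $m=2$ |
| $x\ge z$ | 3 | contraction |
| $x\ne z$, $\lfloor x/2\rfloor$ | 3 | contraction |
| $x\ne z$, $\max(x,z)$ | 3 | plateau |
| parity test, $\lfloor 3x/2\rfloor$ | 3 | division |

In each of the last three rows, either built-in alone is tractable.

Zaniolo et al. (2017) illustrate a non-transferable max with a rule containing the goals `J ≤ 10` and `J ≠ 5`. When such constants come from the database, the version of Theorem 4 for max separates the two goals. The disequality is repaired by keeping more tuples, whereas the upper bound leads to NP-hardness.

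## 7 Related Work

The early pruning of tuples under extrema was studied by Sudarshan and Ramakrishnan (1991), Ganguly et al. (1995) and Furfaro et al. (2002). PreM, deflation preservation and ascending rules are taken from Zaniolo et al. (2017). The PreM statement of Theorem 1 for $S=\mathbb N$ is their Proposition 1. Our termination argument adapts the reasoning behind Knuth's (1977) generalization of Dijkstra's algorithm. Keeping one minimum per residue class is familiar from the money-changing problem (Nijenhuis 1979).

Several later frameworks give sufficient conditions for efficient evaluation. Limit Datalog keeps one bound per group by its semantics, and is tractable under a stability condition (Kaminski et al. 2017). Datalog over semirings covers the $K$ least costs for additive rules (Abo Khamis et al. 2022), and tight convergence bounds are known for commutative $p$-stable semirings (Frisk et al. 2026). Wang et al. (2022) synthesize aggregate-pushing rewrites, and Hanisch and Krötzsch (2026) derive pre-mappable filters statically. These works do not classify the sets of built-ins for which pruning is possible.

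The closest results on non-monotone goals concern one-counter systems. Almagor et al. (2020) decide coverability in polynomial time for additive updates with disequality tests. Their proof bounds the number of exceptional values within a residue class, and is a predecessor of the counting in Proposition 1. They allow cycles of either sign, so our theorem does not subsume theirs. Shakiba et al. (2025) prove a complexity dichotomy for semilinear target sets of automata with one counter. Gajjar et al. (2021) show that path problems with linear arc functions are tractable, while nonlinear ones can be NP-hard. Theorem 4 differs from these results in classifying arbitrary definable updates and guards, of any arity, used throughout a recursion.

## 8 Conclusion

For one cost argument and Presburger built-ins that include shifts and upper bounds, we have characterized when min can be pushed into recursion on ascending databases. PreM is complete for bounded width: if every Γ-program admits some exact constraint of bounded width, then one PreM constraint serves them all. Beyond this lies a tractable region where the reserve must grow with the database, and every remaining Γ is NP-hard. The decision procedure of Theorem 4 also returns the monoid or modulus that a compiler needs.

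We have not shown that the quadratic bound is optimal, nor given a procedure that separates case 1 from case 2. When costs can decrease around cycles, our polynomial-time result covers only a prescribed number of iterations. Multiplication of costs by database values is not Presburger-definable and lies outside the classification.

## References

Abo Khamis, M., Ngo, H. Q., Pichler, R., Suciu, D., and Wang, Y. R. 2022. Convergence of Datalog over (pre-)semirings. In *PODS*.

Almagor, S., Cohen, N., Pérez, G. A., Shirmohammadi, M., and Worrell, J. 2020. Coverability in 1-VASS with disequality tests. In *CONCUR*. arXiv:1902.06576.

Frisk, S., Im, S., Koutris, P., Moseley, B., Ngo, H., Pruhs, K., and Zhao, H. 2026. Optimal convergence of iterative methods for Datalog°. arXiv:2610.04062.

Furfaro, F., Greco, S., Ganguly, S., and Zaniolo, C. 2002. Pushing extrema aggregates to optimize logic queries. *Information Systems 27*, 5.

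Gajjar, K., Varma, G., Chatterjee, P., and Radhakrishnan, J. 2021. Generalized parametric path problems. In *UAI*.

Ganguly, S., Greco, S., and Zaniolo, C. 1995. Extrema predicates in deductive databases. *JCSS 51*, 2.

Ginsburg, S. and Spanier, E. H. 1966. Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics 16*, 2.

Hanisch, P. and Krötzsch, M. 2026. Rule rewriting revisited: A fresh look at static filtering for Datalog and ASP. arXiv:2601.05108.

Kaminski, M., Cuenca Grau, B., Kostylev, E. V., Motik, B., and Horrocks, I. 2017. Foundations of declarative data analysis using limit Datalog programs. In *IJCAI*. arXiv:1705.06927.

Karp, R. M. 1972. Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum.

Knuth, D. E. 1977. A generalization of Dijkstra's algorithm. *Information Processing Letters 6*, 1.

Nijenhuis, A. 1979. A minimal-path algorithm for the "money changing problem". *American Mathematical Monthly 86*, 10.

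Presburger, M. 1929. Über die Vollständigkeit eines gewissen Systems der Arithmetik ganzer Zahlen, in welchem die Addition als einzige Operation hervortritt. In *Comptes Rendus du I Congrès des Mathématiciens des Pays Slaves*.

Shakiba, Y., Sinclair-Banks, H., and Zetzsche, G. 2025. A complexity dichotomy for semilinear target sets in automata with one counter. arXiv:2505.13749.

Sudarshan, S. and Ramakrishnan, R. 1991. Aggregation and relevance in deductive databases. In *VLDB*.

Wang, Y. R., Abo Khamis, M., Ngo, H. Q., Pichler, R., and Suciu, D. 2022. Optimizing recursive queries with program synthesis. In *SIGMOD*.

Zaniolo, C., Yang, M., Interlandi, M., Das, A., Shkapsky, A., and Condie, T. 2017. Fixpoint semantics and optimization of recursive Datalog programs with aggregates. *TPLP 17*, 5–6. arXiv:1707.05681.
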